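# Limits of Parallel-in-Time Sampling for Discrete Diffusion Models with Exact Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard $\tau$-leaping samples $d$ tokens from an absorbing discrete diffusion model in $O(\log d)$ rounds of parallel score evaluations, provided that the token posteriors have bounded total sensitivity. We study how far any sampler can improve on this when the scores are exact. We construct binary targets of sensitivity $2$ on which every sampler with $Q\ge d$ evaluations per round needs $\Omega(\log d/\log\log Q)$ rounds. Picard iteration is therefore optimal up to a factor $\log\log d$ at polynomial width. We also show that this factor can be gained. If the posteriors are at least $1/\mathrm{polylog}(d)$, then $O(1+\log d/\log\log Q)$ rounds suffice for all $Q$ above a quasi-polynomial threshold, so the lower bound is tight there. The sampler rests on a unique continuation theorem: under these conditions, low-order marginals determine the joint law of almost all coordinates. Finally, over large vocabularies, more than $\log_2d$ rounds can be necessary.

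## 1 Introduction

An absorbing, or masked, diffusion model generates a sequence by repeatedly predicting its masked tokens. Yao et al. [YZH+26] parallelize this process over time by Picard iteration. Their key hypothesis is a Dobrushin-type condition, which holds when changing one token moves all the posteriors by at most $L$ in total. For fixed $L$ they obtain $O(\log^2d)$ rounds of network evaluations, and $O(\log d)$ rounds when the whole horizon forms one block.

The remaining logarithm might be caused by the iteration, by the random unmasking order, or by the need to tolerate a learned score. This leads us to ask:

> *With exact scores of bounded sensitivity, how many rounds does the best sampler need?*

### 1.1 Our contributions

- We prove an $\Omega(\log d/\log\log Q)$ **lower bound for all samplers** with $Q$ evaluations per round (Theorem 4.1). The targets are binary and have full support. Their exact posteriors have sensitivity $L=2$ at every state.
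- We prove a **matching upper bound** for bounded scores, from quasi-polynomial width onward (Theorem 4.3). In this range the round complexity is $\Theta(1+\log d/\log\log Q)$, which is $o(\log d)$.
- We show that the upper bound **cannot extend to unrestricted vocabularies** (Theorem 4.4).

**Table 1.** Rounds needed for constant total variation error with exact scores. Here $S$ is the vocabulary size, and $1/M$ is a lower bound on the posteriors.

| Result | Targets | Width $Q$ | Rounds |
|---|---|---|---|
| [AGR24] | arbitrary, binary | $\mathrm{poly}(d)$ | $\widetilde\Omega(d^{1/3})$ |
| [ABC+25] | arbitrary, binary | $\mathrm{poly}(d)$ | $\widetilde O(d^{1/2})$ |
| [YZH+26], one block | fixed $L$ | $\mathrm{poly}(d,S)$ | $O(\log d)$ |
| **Theorem 4.1** | $L=2$, binary, $M=4\log^3d$ | any $Q\ge d$ | $\Omega(\log d/\log\log Q)$ |
| **Theorem 4.3** | fixed $L$, $M=\mathrm{polylog}(d)$ | $Q\ge e^{\mathrm{polylog}(d)}$ | $O(1+\log d/\log\log Q)$ |
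| **Theorem 4.4** | $L=3$, $S=Q^{O(\log d)}$ | any $Q\ge d$ | $>\log_2d$ |

### 1.2 Technical Overview: From Gated Parities to Unique Continuation

The hard target consists of layers of hidden parity checks, with longer checks in later layers. A gate switches a layer off when earlier layers have too many violations. Consider the first layer that the sampler does not yet know. A query with few masks violates many of its checks, which closes all later gates. A query with many masks leaves two masks in every longer check, which hides those checks. To make this dichotomy hold for $Q$ queries at once, we let check lengths grow by a factor $\mathrm{polylog}(Q)$ per layer. There is room for $\log d/\log\log Q$ such layers.

The difficulty is to bound the sensitivity of the *exact* posterior. Evidence travels backward through the gates by Bayes' rule, and a chain of gates can amplify it exponentially. We stagger the thresholds so that whenever one gate is switching, all earlier gates are fully open. The earlier checks are then nearly deterministic and barely respond.

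For the upper bound, take two targets with the same $k$-wise marginals, and let $g_r$ be the difference of their posteriors after $r$ random reveals. It vanishes for $r<k$, and it is a martingale up to a drift proportional to itself. We show that its relative growth rate is large when it first becomes nonzero, and that this rate can only decrease slowly. Since $g_r$ is bounded, it must be extremely small until nearly all tokens are revealed. One round of small queries therefore suffices to sample all but a $k^{-\Omega(1/L)}$ fraction of the tokens.

### 1.3 Other Related Work

**Lower bounds for parallel sampling.** Hiding layers in a random partition goes back to [KUW88]. Anari, Gao and Rubinstein [AGR24] apply it to conditional marginals, using affine codes in which one token can determine polynomially many others. Kou and Wang [KW26] gate later blocks on earlier ones and use a dichotomy like ours, with the gates placed in an approximate Gaussian score.

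The closest construction is that of Dogariu [Dog26], who places smooth gates and geometrically shrinking blocks in a log-concave potential. He proves that $\Omega(\log d)$ rounds of gradient queries are needed, even at width $\exp(d^{1-\delta})$. Our oracle also marginalizes over the masked tokens. This is why we need growing checks, and Theorem 4.3 shows that it changes the answer. Other recent bounds concern total queries to approximate scores [XP26, CW26], or decoders that commit to a batch of tokens in each step [WLLL26].

**Spectral independence and backward uniqueness.** Bounded sensitivity implies spectral independence [ALO20]. Lemma B.2 is the local-to-global inequality of [KO18, AL20], reproved in our notation. Tracking a frequency function is the classical approach to backward uniqueness for parabolic equations [AN67, Poo96], and a related monotonicity under Gaussian convolution appears in [KP23]. We combine these two tools to compare the posteriors of different targets.

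## 2 Preliminaries on Discrete Diffusion Models

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Masking Diffusion

Let $\mu$ be a distribution of full support on $[S]^d$, where $S\ge2$. A *state* is an element $z\in([S]\cup\{\mathrm{MASK}\})^d$, and $O(z)$ is its set of revealed coordinates. We write $z^{i\leftarrow c}$ for $z$ with coordinate $i$ set to $c$. Let $\mu(z)$ be the probability that $X\sim\mu$ agrees with $z$ on $O(z)$, and let $\mu_A$ be the marginal on $A\subseteq[d]$. The posterior of a masked coordinate is
$$p_i^\mu(c\mid z)=\mu(z^{i\leftarrow c})/\mu(z).$$
The array $P^\mu(z)\in\mathbb R^{d\times S}$ collects these posteriors and has zero rows at revealed coordinates. The exact reverse rates equal $P^\mu(z)$ times a known function of time. One score evaluation is thus one evaluation of $P^\mu$.

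### 2.2 Parallel Samplers

A *sampler with $R$ rounds and width $Q$* is a randomized algorithm that knows the class of targets but not $\mu$. In each round it submits at most $Q$ states and receives their arrays $P^\mu(z)$ exactly. It then outputs a sequence. The states are arbitrary and computation is unrestricted. The number $R$ is the critical-path NFE of [YZH+26].

## 3 Hard Targets and a Matching Sampler: Construction 1 and Algorithm 1

**Construction 1 (Gated parities).** Let $d$ be large, $Q\ge d$, and $1\le R\le\log d/(15\log\log Q)$. Set
$$J=R+1,\qquad \lambda=2\lceil\log^4Q\rceil,\qquad \beta=3\log\log d,\qquad w=\frac1{4(J+1)}.$$

*Layers.* Layer $j\in[J]$ has $n_j=\lambda^{J+1-j}$ checks. Each check $u$ of that layer has a block $B_u\subseteq[d]$ of size $m_j=\lambda^j$ and a bit $\xi_u$. All blocks are disjoint. They fit, because $J\le\log d$ and
$$J\lambda^{J+1}\le\lambda^{3R}\log d\le d/2.$$
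Let $\theta_j$ denote the blocks and bits of layer $j$. For $x\in\{0,1\}^d$, the violation indicator of $u$ is $y_u(x)=\xi_u\oplus\bigoplus_{i\in B_u}x_i$.

*Gates.* Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$V_j=\sum_{u\text{ in layer }j}y_u,\qquad s_j=\sum_{i<j}\frac{V_i}{n_i},\qquad \psi_j(s)=\varphi\Big(\frac sw-(J+1-j)\Big).$$
Gate $j$ is *open* if $\psi_j(s_j)=1$ and *closed* if $\psi_j(s_j)=0$. The target is
$$\mu_\theta(x)\propto e^{H(y(x))},\qquad H(y)=-\beta\sum_{j=1}^J\psi_j(s_j)V_j.$$
We draw the disjoint blocks and the bits uniformly at random.

**Algorithm 1 (Marginal continuation).** The input is an integer $k$ and the class $\mathcal P_{d,S}(L,M)$ of Section 4.1. Put $t_0=k^{-1/(4L+2)}$ and start from the fully masked state $z$. While $z$ has $n>0$ masks, do the following.

1. In one round, query every state obtained from $z$ by revealing fewer than $k$ further coordinates.
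2. By a fixed rule, choose a distribution $\nu\in\mathcal P_{n,S}(L,M)$ on the masked coordinates that agrees with all the answers.
3. If $n\le k$, let $A$ contain all masked coordinates. Otherwise let $A$ be a uniformly random set of $n-2\lceil t_0n\rceil$ of them.
4. Fill in $z_A$ with a sample from $\nu_A$.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 4.1 (Score sensitivity).** For all states $z,z'$,
$$\|P^\mu(z)-P^\mu(z')\|_1\le L\,d_H(z,z'),$$
where the norm is entrywise and $d_H$ is the Hamming distance.

**Assumption 4.2 (Bounded score).** For every state $z$, masked coordinate $i$ and token $c$, we have $p_i^\mu(c\mid z)\ge1/M$.

Let $\mathcal P_{d,S}(L,M)$ be the class of targets satisfying both. Necessarily $L\ge1$ and $S\le M$. Both assumptions are preserved by conditioning, so Step 2 of Algorithm 1 always has a solution.

Assumption 4.1 is the score-sensitivity condition of [YZH+26, Section 4.1], which implies their event-switching assumption with $L_\star=O(L)$. Assumption 4.2 is their bounded-score assumption with the time factor removed. Their remaining assumption, on score error, holds here with error zero.

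### 4.2 Round Lower Bound

**Theorem 4.1 (Lower bound with exact scores).** Let $d$ be sufficiently large, $Q\ge d$, and
$$1\le R\le\frac{\log d}{15\log\log Q}.$$
Every sampler with $R$ rounds and width $Q$ has total variation error at least $0.99$ on some target in $\mathcal P_{d,2}(2,4\log^3d)$. This remains true if each query also returns $\mu(z)$.

At polynomial width, no change of solver, schedule or unmasking order can therefore improve the one-block Picard bound by more than a factor $O(\log\log d)$. The proof is in Appendix A.

### 4.3 Total Complexity of Algorithm 1

The next theorem controls one round of the algorithm.

**Theorem 4.2 (Unique continuation).** Let $\mu,\nu\in\mathcal P_{n,S}(L,M)$ have the same marginals on all sets of at most $k$ coordinates. Let $\ell$ be an integer with $2L\sqrt M\le\ell\le n/2$, and suppose that
$$\kappa:=k(\ell/n)^{2L+1}\ge10L^2M.$$
Then, for a uniformly random set $A$ of $n-2\ell$ coordinates,
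$$\mathbb E_A\,\mathrm{TV}(\mu_A,\nu_A)\le n\sqrt S\,e^{-\kappa/4}.$$

No graphical structure is assumed. For fixed $L$ and $M$, marginals of polylogarithmic order determine the joint law of $(1-o(1))n$ random coordinates up to a superpolynomially small error.

**Theorem 4.3 (Upper bound).** For every $L\ge1$ there is a constant $C_L$ with the following property. If $0<\varepsilon\le1/2$ and $\log Q\ge C_L(M\log(d/\varepsilon))^4$, then Algorithm 1 with $k=\lfloor\sqrt{\log Q}\rfloor$ has width at most $Q$ and error at most $\varepsilon$ on $\mathcal P_{d,S}(L,M)$. Its number of rounds is at most
$$2+\frac{36L\log d}{\log\log Q}.$$

**Corollary 4.1 (Optimal number of rounds).** Fix $L\ge2$. Let $d$ be large, $M\ge4\log^3d$, and $\log Q\ge C_L(M\log(10d))^4$. In the worst case over $S$, the least number of rounds that achieves error $1/10$ on $\mathcal P_{d,S}(L,M)$ at width $Q$ is
$$\Theta_L\Big(1+\frac{\log d}{\log\log Q}\Big).$$

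For polylogarithmic $M$, the optimum at sufficiently large quasi-polynomial width is thus $\Theta(\log d/\log\log d)$. A bounded number of rounds is possible exactly when $Q=\exp(d^{\Omega(1)})$. The proofs are in Appendix B.

### 4.4 Large Vocabularies

**Theorem 4.4 (Logarithmic lower bound).** Let $d=2^h\ge2$ and $Q\ge d$. There is a vocabulary size $S=Q^{O(\log d)}$ and a family of full-support targets satisfying Assumption 4.1 with $L=3$ such that every sampler with $h$ rounds and width $Q$ has error at least $0.99$ on one of them.

Hence Assumption 4.1 alone does not permit $o(\log d)$ rounds. The proof is in Appendix C.

## 5 Discussion and Conclusion

For exact, bounded scores of bounded sensitivity, width $Q$ can save a factor $\log\log Q$ over the depth of Picard $\tau$-leaping, and no more. Algorithm 1 serves to show that the lower bound is sharp and is not a practical method: it uses quasi-polynomial width, exact answers and an unrestricted search for $\nu$.

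Two questions remain open. At polynomial width, we locate the complexity for binary targets only between $\log d/\log\log d$ and $\log d$. We also do not determine the optimal dependence on $L$.

## A Proofs of results in Section 4.2

We prove four lemmas and then the theorem. Regard $H$ as a $C^2$ function of variables $y_u\in[0,1]$. The gates have two properties on this cube.

- **(G1)** Gate $j$ is open if $s_j\le w$ and closed if $s_j\ge1/4$.
- **(G2)** If $\psi_b'(s_b)\ne0$, then every gate $a<b$ is open, because $s_a\le s_b<(J+2-b)w\le(J+1-a)w$.

We also use the bounds $|\psi_j'|\le CJ$, $|\psi_j''|\le CJ^2$ and $\sum_{j>a}n_j\le2n_a/\lambda$.

Let $\Gamma\propto e^H$ be the law of the binary vector $y(X)$ for $X\sim\mu_\theta$. Put $h_u(y)=H(y^{u\leftarrow1})-H(y^{u\leftarrow0})$ and $\sigma(h)=1/(1+e^{-h})$. Given all other checks, $y_u=1$ has probability $\sigma(h_u(y))$.

**Lemma A.1 (Contraction).** For large $d$:

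(a) If $u$ is in layer $a$, then $|h_u(y)+\beta\psi_a(s_a)|\le1$.

(b) If binary vectors $y,y'$ differ in one check, then $\sum_u|\sigma(h_u(y))-\sigma(h_u(y'))|\le1/3$.

*Proof.* We have
$$\partial_uH=-\beta\psi_a(s_a)-\frac\beta{n_a}\sum_{j>a}\psi_j'(s_j)V_j.$$
The first term does not depend on $y_u$. The second has size at most $C\beta J/\lambda=o(1)$. Integrating over $y_u$ proves (a).

For (b), let $y,y'$ differ at a check $v$ in layer $b$. The term $u=v$ is zero. For $u\ne v$ in layer $a$, the difference $h_u(y)-h_u(y')$ is, up to sign, the integral over $(y_u,y_v)\in[0,1]^2$ of
$$-\partial_u\partial_vH=\mathbf 1_{a<b}\frac{\beta\psi_b'(s_b)}{n_a}+\mathbf 1_{a>b}\frac{\beta\psi_a'(s_a)}{n_b}+\frac\beta{n_an_b}\sum_{j>\max(a,b)}\psi_j''(s_j)V_j.$$
We use $\sigma'(h)\le\min(1,e^h)$. Summed over $u$, the second term contributes at most $C\beta J/\lambda$, and the third at most $C\beta J^3/\lambda$.

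Suppose the first term is nonzero somewhere on the square. By (G2), gate $a$ is open at that point. Since $s_a$ involves neither $y_u$ nor $y_v$, gate $a$ is open at both $y$ and $y'$. By (a), both $h_u(y)$ and $h_u(y')$ are at most $1-\beta$, so $\sigma'\le e^{1-\beta}$ between them. The first term therefore contributes at most $C\beta J^2e^{-\beta}$ in total.

Since $J\le\log d$, $\lambda\ge\log^4d$ and $e^\beta=\log^3d$, the whole sum is $O(\beta/\log d)=o(1)$. ∎

The next step is the standard Dobrushin coupling argument; compare [Liu21].

**Lemma A.2 (Total influence).** Fix the values of any set of checks, and let $v$ be a further check. Let $\Gamma^0,\Gamma^1$ be the conditional laws with $y_v=0$ and $y_v=1$. Then
$$\sum_{u\ne v}|\Gamma^0(y_u=1)-\Gamma^1(y_u=1)|\le1/2.$$

*Proof.* Couple the two Glauber chains by updating the same free check with a maximal coupling. Let $(Y,Y')$ follow a stationary law of the coupled chain. By full support, its marginals are $\Gamma^0$ and $\Gamma^1$. For each free $u$, stationarity gives
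$$\Pr[Y_u\ne Y_u']=\mathbb E|\sigma(h_u(Y))-\sigma(h_u(Y'))|.$$
Let $\Delta$ be the sum of these probabilities, so that $\mathbb E\,d_H(Y,Y')=\Delta+1$. Applying Lemma A.1(b) along a shortest path from $Y$ to $Y'$ gives $\Delta\le(\Delta+1)/3$. Hence $\Delta\le1/2$. ∎

Call a block *complete* in $z$ if it contains no mask. Under a uniform completion of $z$, the checks of incomplete blocks are independent uniform bits. Consequently,
$$\mu_\theta(z)=2^{-|O(z)|}\,\mathbb E[e^{H(Y)}]/Z.\tag{1}$$
Here $Y_u=y_u(z)$ on complete blocks, the other $Y_u$ are independent and uniform, and $Z$ does not depend on $\theta$.

**Lemma A.3 (Admissibility).** Every $\mu_\theta$ lies in $\mathcal P_{d,2}(2,4\log^3d)$.

*Proof.* Given $z$, the checks follow $\Gamma$ conditioned on the values of the complete blocks. A masked coordinate has a uniform posterior unless it is the only mask in a block $B_u$. In that case its posterior is the conditional law of $y_u$, possibly flipped. By Lemma A.1(a), every posterior is at least $1/(1+e^{\beta+1})\ge1/(4\log^3d)$.

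For Assumption 4.1, it suffices to consider a change at one coordinate.

*Flipping a revealed bit.* If its block has exactly one mask, only that posterior changes, by at most $2$ in $\ell_1$. If its block is complete, Lemma A.2 bounds the total $\ell_1$ change by $1$. Otherwise nothing changes.

*Revealing a masked bit.* Its own row contributes $1$. If its block had two masks, the other one moves away from uniform by at most $1$. If its block had one mask, a new check becomes fixed. The old conditional law is a mixture of $\Gamma^0$ and $\Gamma^1$, so Lemma A.2 bounds the further change by $1$. Otherwise nothing else changes. ∎

**Lemma A.4 (One layer per round).** For each $j\le R$ there is a function $\widehat P_j(z;\theta_1,\dots,\theta_j)$ such that, for every fixed $z$,
$$\Pr\big[(P^{\mu_\theta}(z),\mu_\theta(z))\ne\widehat P_j\ \big|\ \theta_1,\dots,\theta_{j-1}\big]\le d\,e^{-\lambda/32}.$$

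*Proof.* Let $W$ be the set of coordinates outside the first $j-1$ layers, and let $K$ be the number of masks of $z$ in $W$. In each of two cases we give a likely event on which the answer follows a fixed formula in $z,\theta_1,\dots,\theta_j$. That formula defines $\widehat P_j$.

*Case 1: $K\le d/(8m_j)$.* Expose layer $j$ one coordinate at a time. Each coordinate is uniform among at least $d/2$ unused ones, so it is masked with conditional probability at most $2K/d\le1/(4m_j)$. Given the earlier blocks and their bits, each block is therefore complete and violated with probability at least $3/8$. By stochastic domination and Hoeffding's inequality, at least $n_j/4$ blocks are complete and violated, except with probability $e^{-n_j/32}\le e^{-\lambda/32}$.

On this event, (G1) closes every gate after $j$, for every completion of $z$. The probabilities of all completions, and hence the answer, then involve only the first $j$ terms of $H$.

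*Case 2: $K>d/(8m_j)$.* A block of a later layer is a uniform subset of $W$ of even size at least $\lambda m_j$. Split it at random into halves. Each half avoids all masks with probability at most
$$(1-K/d)^{\lambda m_j/2}\le e^{-\lambda/16}.$$
So, except with probability $de^{-\lambda/16}$, every later block contains at least two masks.

On this event, all later blocks are incomplete in $z$ and in each $z^{i\leftarrow c}$. By (1), the probabilities of these states involve only $\theta_1,\dots,\theta_j$, and they determine the answer. ∎

**Proof of Theorem 4.1.** Let $E_\theta=\{x:V_J(y(x))\ge n_J/4\}$. We show that this event is unlikely under the target and likely for the sampler's output.

*The target.* The event $\{s_j\le w\}$ does not involve layer $j$, and it makes gate $j$ open. Lemma A.1(a) therefore gives
$$\mathbb E_\Gamma[\mathbf 1\{s_j\le w\}V_j/n_j]\le e^{1-\beta}.$$
On $E_\theta$ we have $\sum_jV_j/n_j>w$. Considering the first partial sum that exceeds $w$, we also have $\sum_j\mathbf 1\{s_j\le w\}V_j/n_j>w$. By Markov's inequality,
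$$\mu_\theta(E_\theta)\le Je^{1-\beta}/w=O(1/\log d).$$

*The sampler.* Fix its random seed. Consider a simulated run in which round $j$ is answered by $\widehat P_j$. The queries of round $j$ in this run depend only on $\theta_1,\dots,\theta_{j-1}$. By Lemma A.4, all simulated answers are correct except with probability $RQd\,e^{-\lambda/32}=o(1)$, and in that case the real and simulated runs coincide.

The simulated output is independent of the bits $\xi_u$ of layer $J$. Its checks in that layer are thus independent and uniform, so it lies in $E_\theta$ with probability at least $1-e^{-\lambda/8}$.

Averaging over the seed and over $\theta$, the expected total variation error is $1-o(1)$. Some $\theta$ attains at least this value, and its target is admissible by Lemma A.3. ∎

## B Proofs of results in Section 4.3

### B.1 Proof of Theorem 4.2

Fix a state $z$. For a pair $a=(i,c)$ with $i$ masked, write $z+a=z^{i\leftarrow c}$ and $p(a)=p_i(c\mid z)$. The *influence matrix* of a target at $z$ is
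$$\Psi_z(a,a')=p_{i'}(c'\mid z+a)-p_{i'}(c'\mid z)$$
for $a'=(i',c')$ with $i'\ne i$. It is zero when $i'=i$.

**Lemma B.1 (Influence matrix).** For a target in $\mathcal P_{n,S}(L,M)$, the matrix $\Psi_z$ is self-adjoint with respect to the weights $p(a)$, and its eigenvalues are at most $L$. Moreover, $I+\Psi_z^{\top}$ has Euclidean operator norm at most $L\sqrt M$.

*Proof.* By Bayes' rule, $p(a)\Psi_z(a,a')$ is symmetric in $a,a'$. Apply Assumption 4.1 to $z$ and $z+a$. The revealed coordinate contributes $1$, so the absolute row sums of $\Psi_z$ are at most $L-1$. This bounds the eigenvalues. By the symmetry and Assumption 4.2, the absolute column sums are at most $M(L-1)$. The Schur test gives $\|\Psi_z\|_{2\to2}\le(L-1)\sqrt M$. ∎

Draw $X\sim\mu$ and reveal its coordinates in an independent uniform order. Let $Z_r$ be the state after $r$ reveals. For a vector-valued function $f$ on states with $r$ revealed coordinates, put $\|f\|^2=\mathbb E|f(Z_r)|^2$, where $|\cdot|$ is the Euclidean norm. Define
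$$Uf(z)=\mathbb E[f(Z_r)\mid Z_{r-1}=z],\qquad Df(z)=\mathbb E[f(Z_r)\mid Z_{r+1}=z].$$
Between consecutive levels, $U$ and $D$ are adjoint contractions. The value $Df(z)$ is the average of $f$ over the $r+1$ ways to mask one coordinate of $z$. Set
$$\gamma_r=\frac L{n-r},\qquad \eta_r=\frac{L\sqrt M}{n-r}.$$

**Lemma B.2 (Local-to-global inequality; see [KO18, AL20]).** For $f$ at level $1\le r<n$,
$$\|f\|^2-\|Df\|^2\ge\frac r{r+1}(1-\gamma_r)\big(\|f\|^2-\|Uf\|^2\big).$$

*Proof.* Let $z=Z_{r-1}$, and let $a,a'$ be the next two revealed pairs. Expanding the square gives
$$\|Df\|^2=\frac1{r+1}\|f\|^2+\frac r{r+1}\,\mathbb E\langle f(z+a),f(z+a')\rangle.$$
Condition on $z$, which has $m=n-r+1$ masks. Put $F(a)=f(z+a)-Uf(z)$ and $\bar F_i=\sum_cp_i(c\mid z)F(i,c)$, so that $\sum_i\bar F_i=0$. By Lemma B.1,
$$\mathbb E[\langle F(a),F(a')\rangle\mid z]=\frac{\sum_{a,a'}p(a)\Psi^\mu_z(a,a')\langle F(a),F(a')\rangle-\sum_i|\bar F_i|^2}{m(m-1)}\le\gamma_r\,\mathbb E[|F(a)|^2\mid z].$$
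Both $F(a)$ and $F(a')$ have conditional mean zero. Therefore
$$\mathbb E\langle f(z+a),f(z+a')\rangle\le\|Uf\|^2+\gamma_r(\|f\|^2-\|Uf\|^2).$$
Substituting this into the expansion proves the lemma. ∎

Let $g_r$ be the restriction of $P^\mu-P^\nu$ to level $r$. By hypothesis, $g_r=0$ for $r<k$.

**Lemma B.3 (Drift).** For $0\le r<n$, we have $\|Ug_{r+1}-g_r\|\le\eta_r\|g_r\|$.

*Proof.* Let $z$ have $m=n-r$ masks. For either target, the law of total probability gives $\sum_ap(a)P(z+a)=(m-1)P(z)$. Since $p^\mu(a)=p^\nu(a)+g_r(z)_a$, it follows that
$$m\,Ug_{r+1}(z)=(m-1)g_r(z)-\sum_ag_r(z)_a\,P^\nu(z+a).$$
Each row of $g_r(z)$ sums to zero, so the last sum equals $(\Psi_z^\nu)^\top g_r(z)$. Thus
$$Ug_{r+1}(z)-g_r(z)=-\frac1m\big(I+(\Psi^\nu_z)^\top\big)g_r(z).$$
Now apply Lemma B.1 to $\nu$. ∎

When $g_r\ne0$, define its *frequency* by $\omega_r=1-\|Ug_r\|^2/\|g_r\|^2\in[0,1]$.

**Lemma B.4 (Frequency recursion).** If $1\le r<n$, $\eta_r<1$ and $g_r\ne0$, then $g_{r+1}\ne0$ and
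$$(r+1)\omega_{r+1}\ge(1-\gamma_r)\,r\omega_r-n\eta_r^2.$$

*Proof.* By Lemma B.3, $Ug_{r+1}\ne0$, and $g_r$ lies within $\eta_r\|g_r\|$ of the line spanned by $Ug_{r+1}$. Hence
$$(1-\eta_r^2)\|g_r\|^2\|Ug_{r+1}\|^2\le\langle g_r,Ug_{r+1}\rangle^2=\langle Dg_r,g_{r+1}\rangle^2\le\|Dg_r\|^2\|g_{r+1}\|^2.$$
This gives
$$1-\|Dg_r\|^2/\|g_r\|^2\le\omega_{r+1}+\eta_r^2.$$
By Lemma B.2, the left side is at least $\frac r{r+1}(1-\gamma_r)\omega_r$. Multiply by $r+1$ and use $r+1\le n$. ∎

**Proof of Theorem 4.2.** We first show that
$$\|g_r\|^2\le2\ell\,e^{-\kappa/2}\qquad\text{for all }r\le n-2\ell.\tag{2}$$
We may assume that one of these functions is nonzero. Let $r_0\ge k$ be the first such level. Lemma B.3 gives $Ug_{r_0}=0$, so $\omega_{r_0}=1$.

For $r\le n-\ell$ we have $\gamma_r\le\eta_r\le1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain
$$\prod_{r<n-\ell}(1-\gamma_r)\ge(\ell/n)^{2L},\qquad\sum_{r<n-\ell}\eta_r^2\le\frac{L^2M}\ell.$$
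Iterating Lemma B.4 from $r_0$ shows that, for $r_0\le r\le n-\ell$,
$$\omega_r\ge\frac{r\omega_r}n\ge\frac kn\Big(\frac\ell n\Big)^{2L}-\frac{L^2M}\ell=\frac{\kappa-L^2M}\ell.$$
Lemma B.3 also gives $(1-\eta_r)^2\|g_r\|^2\le(1-\omega_{r+1})\|g_{r+1}\|^2$. For $r_0\le r<n-\ell$, it follows that
$$\|g_r\|^2\le\exp\Big(\frac{4L\sqrt M+L^2M-\kappa}\ell\Big)\|g_{r+1}\|^2\le e^{-\kappa/(2\ell)}\|g_{r+1}\|^2.$$
Each masked row has squared norm at most $2$, so $\|g_{n-\ell}\|^2\le2\ell$. Iterating the last display at least $\ell$ times proves (2).

Finally, couple the reveal processes of $\mu$ and $\nu$, using the same order and maximally coupled tokens. The probability that they first disagree at step $r+1\le n-2\ell$ is at most
$$\frac{\mathbb E\|g_r(Z_r)\|_1}{2(n-r)}\le\frac12\sqrt{\frac S{n-r}}\,\|g_r\|\le\sqrt S\,e^{-\kappa/4}.$$
Summing over $r$ bounds the total variation distance between the two laws of $Z_{n-2\ell}$. That distance equals $\mathbb E_A\mathrm{TV}(\mu_A,\nu_A)$. ∎

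### B.2 Proofs of Theorem 4.3 and Corollary 4.1

**Proof of Theorem 4.3.** Since $S\le M$, a large enough $C_L$ ensures that
$$k\ge16^{4L+2},\qquad\sqrt k\ge\max\{10L^2M,\ 4\log(d^2\sqrt S/\varepsilon)\},$$
$$k\log(dS)\le\log Q,\qquad\log k\ge\tfrac13\log\log Q.$$

*Width.* A round makes at most $(dS)^k\le Q$ queries.

*Error.* By the chain rule, the answers determine all marginals of $\mu(\cdot\mid z)$ on at most $k$ coordinates. If $n\le k$, the round is therefore exact. Otherwise put $\ell=\lceil t_0n\rceil$. Since $k^{-1/2}\le t_0\le1/16$, we have
$$\ell\ge\sqrt k\ge2L\sqrt M,\qquad2\ell\le4t_0n\le\sqrt{t_0}\,n,\qquad\kappa\ge kt_0^{2L+1}=\sqrt k.$$
By Theorem 4.2, the round is within $\varepsilon/d$ in total variation of an ideal round that fills $A$ from $\mu(\cdot\mid z)$. Ideal rounds produce an exact sample. There are at most $d$ rounds, so the total error is at most $\varepsilon$.

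*Rounds.* Each round before the last multiplies $n$ by at most $\sqrt{t_0}$. The number of rounds is thus at most
$$2+\frac{(8L+4)\log d}{\log k}\le2+\frac{36L\log d}{\log\log Q}.\qquad∎$$

**Proof of Corollary 4.1.** Theorem 4.3 gives the upper bound. Theorem 4.1 gives the lower bound when $\log d\ge15\log\log Q$. In the remaining case, at least one round is needed, because the class contains the distant product laws $\mathrm{Ber}(1/3)^{\otimes d}$ and $\mathrm{Ber}(2/3)^{\otimes d}$. ∎

## C Proofs of results in Section 4.4

**Proof of Theorem 4.4.** The target is a tree of random checks in the style of a Merkle tree. We analyze it by lazy sampling, as in proofs of sequential work [MMV13].

*Construction.* Let $q=400Q^3$. A token is a vector $x_i=(x_{i,0},\dots,x_{i,h})\in\mathbb Z_q^{h+1}$, so $S=q^{h+1}$. A dyadic interval $I\subseteq[d]$ of length $2^a$ has *level* $a$. Let $x_{I,<a}$ denote the digits of index less than $a$ at the positions of $I$. Draw independent uniformly random functions $F_I$ with values in $\mathbb Z_q$, and set
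$$Y_I(x)=F_I(x_{I,<a})+\sum_{i\in I}x_{i,a},\qquad\mu(x)=S^{-d}\prod_I\rho(Y_I(x)).$$
Here $\rho(y)=1/q$ for $y\ne0$, and $\rho(0)$ is chosen so that $\rho$ has average $1$.

*Sensitivity.* Complete a state $z$ uniformly, filling in digits in increasing order of index. Intervals of one level are disjoint, and each incomplete interval receives a fresh uniform digit. So the values $Y_I$ of incomplete intervals are independent and uniform. It follows that $\mu$ is a probability distribution, that $\mu(Y_I\ne0)\le1/q$, and that
$$p_i(c\mid z)=\frac1S\prod_{I:\ i\text{ is the only mask in }I}\rho\big(Y_I(z^{i\leftarrow c})\big).$$
The largest intervals in these products are disjoint for distinct masked $i$. Changing or masking a revealed coordinate therefore affects at most one row besides its own. This gives $L=3$.

*Hardness.* Call an assignment to $I$ *valid* if $Y_{I'}=0$ for all dyadic $I'\subseteq I$. Call a table entry $F_I(x_{I,<a})$ *clean* if its input satisfies $Y_{I'}=0$ for all dyadic $I'\subsetneq I$.

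Strengthen the oracle as follows. On a query $z$, it discloses $F_I(x_{I,<a})$ for every completion $x$ of $z$ and every $I$ containing at most one mask. These entries determine the answer. They also determine which disclosed entries are clean. Given the history, undisclosed entries are independent and uniform.

We maintain the following invariant: *after $r$ rounds, no disclosed entry of level at least $r$ is clean.* It holds for $r=0$.

Suppose it holds for $r$, and consider an assignment to a level-$r$ interval $I$ chosen from the history. If its entry of $F_I$ has been disclosed, that entry is not clean, so the assignment is invalid. Otherwise $Y_I$ is uniform. In either case the assignment is valid with probability at most $1/q$.

Except with probability $Qd/q$, no query of round $r+1$ therefore contains a complete valid interval of level $r$. Every newly disclosed entry of a higher level belongs to an interval with at most one mask, which contains a complete interval of level $r$. That entry is then not clean, so the invariant persists.

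After $h$ rounds, apply the same estimate to the output and to $I=[d]$. Averaged over the tables, the output is valid with probability at most $(hQd+1)/q$. A sample from $\mu$ is valid with probability at least $1-2d/q$. For some choice of tables, the error is thus at least $1-4Q^3/q=0.99$. ∎
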